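# The Round Complexity of Near-Optimal 1-Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1-identification, an agent must find one of $K$ arms whose mean is above a known threshold, or report that there is none. Li and Cheung (2026) characterize the sample complexity up to logarithmic factors, including the savings available when many arms qualify. We determine how much adaptivity these savings require. First, every algorithm with their guarantee needs $\Omega((\log K/\log\log K)^2)$ rounds of sampling, even on an instance that a single round solves. This is the square of the number needed for best arm identification with inverse-polynomial gaps. Second, we give a matching algorithm. With $R$ rounds, on instances of complexity at most $T\le K\le T^{O(1)}$, the optimal loss in sample complexity is a factor $T^{1/s_R}$ up to logarithms, for an explicit sequence $s_R=\sqrt R-O(1)$. The exponents are $2,\frac65,\frac9{10},\frac{36}{49},\dots$, in place of the familiar $1/R$.

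## 1 Introduction

### 1.1 Model & Problem Formulation

We consider 1-identification with batched feedback. An instance $\nu$ has $K\ge2$ arms with unknown means $\mu_a\in[0,1]$, independent 1-sub-Gaussian noise, and a known threshold $\mu_0\in[0,1]$. Write $\theta_a=\mu_a-\mu_0$. The instance is *positive* if $\max_a\theta_a>0$, and then any arm with $\theta_a\ge0$ is a correct answer. It is *negative* if $\max_a\theta_a<0$, and then the correct answer is None. Throughout, $\delta\le1/10$ and $D=\log(1/\delta)$. Gaussian instances have unit variance.

**Online model and algorithms.** In each *round*, the algorithm chooses how many times to pull each arm, and then sees all those rewards. The choice, including the size of the round, may depend on earlier rounds and on a random seed. The algorithm stops after $\mathcal R$ rounds and $\tau$ pulls. A sequential algorithm is the special case with one pull per round.

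**Instance classes.** For a positive instance, label the arms so that $\mu_1\ge\dots\ge\mu_K$, with exactly $m$ means above $\mu_0$. Let $\Delta_{a,b}=|\mu_a-\mu_b|$. The complexity measure of Li and Cheung (2026) is

$$
\mathcal C(\nu)=\min_{1\le j\le m}\Big\{\frac{D}{\Delta_{j,0}^2}+H(j)\Big\},\qquad H(j)=\frac1j\sum_{a=1}^K\frac1{\max\{\Delta_{j,a}^2,\Delta_{a,0}^2\}}. \tag{1}
$$

For a negative instance, $\mathcal C(\nu)=D\sum_a\theta_a^{-2}$. For $T\ge8$, define

$$
\mathcal S(T)=\{\nu:\mathcal C(\nu)\le DT\},\qquad L=100+\log(KT).
$$

**PAC guarantees.** An algorithm is *$\delta$-PAC* if, on every positive or negative instance, it stops with a correct answer with probability at least $1-\delta$. It is *Strong $\delta$-PAC* if $\mathbb E_\nu\tau$ is also bounded on $\{\nu:|\max_a\theta_a|\ge\Delta\}$ for each $\Delta>0$.

**Objective.** An algorithm has *overhead* $\rho\ge1$ on a class if $\mathbb E_\nu\tau\le\rho\,\mathcal C(\nu)$ throughout the class. We seek the optimal trade-off between overhead and rounds.

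### 1.2 Literature Review

Degenne and Koolen (2019) settle the sample complexity as $\delta\to0$. Li and Cheung (2025) attain the $j=1$ term of (1) up to logarithms, which is nearly optimal when one arm qualifies. Li and Cheung (2026) introduce the minimum over $j$. They prove that $\Omega(\mathcal C/\log^2(m+1))$ pulls are needed on some relabeling of each positive Gaussian instance when $\delta<\min\{10^{-8},1/(64m^2)\}$. The bound they state for their algorithm PSEEB gives overhead $O(L^5)$ on the positive instances of $\mathcal S(T)$.

These algorithms adapt after every pull. In clinical screening, one of the motivating applications, each round of feedback is slow. It is therefore natural to ask how far their adaptivity can be reduced.

For best arm identification (BAI) with smallest gap $\Delta$, elimination in $R$ batches loses a factor $\Delta^{-2/R}$, up to logarithms (Hillel et al., 2013). The closest lower bounds to ours are the two of Tao et al. (2019). For polylogarithmic loss, they show that about $\log K/\log\log K$ batches are needed when the budget is known. They also show that about $\log\Delta^{-1}/\log\log\Delta^{-1}$ are needed when it is unknown. Tuynman and Degenne (2025) extend the second bound to top-$k$ and thresholding problems, and give algorithms with logarithmically many batches. All these bounds contain a single logarithm.

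**Table 1.** Rounds needed for polylogarithmic overhead, with fixed $\delta$ and complexity polynomial in $K$.

| Problem and benchmark | Rounds | Source |
|---|---|---|
| BAI | $\Theta(\log K/\log\log K)$ | Hillel et al. (2013), Tao et al. (2019) |
| 1-identification, $j=1$ term of (1) | $O(\log K/\log\log K)$ | Remark 12 |
| 1-identification, $\mathcal C(\nu)$ | $\Theta((\log K/\log\log K)^2)$ | This work |

### 1.3 Main Contribution

Our bounds are governed by one sequence. Let $s_0=0$. For $r\ge1$, let $s_r$ be the unique solution of

$$
F_r(s_r)=s_r,\qquad\text{where }F_r(x)=\sum_{i=0}^{r-1}(1+s_i-x)_+ . \tag{2}
$$

Thus $s_1,\dots,s_4=\frac12,\frac56,\frac{10}9,\frac{49}{36}$. Lemma 13 gives $\sqrt r-\frac32\le s_r\le\sqrt r$. Put $r^*(x)=\min\{r\ge1:s_r\ge x\}$.

We begin with the lower bound, which does not assume that the algorithm is $\delta$-PAC. Let $\mathrm{Succ}_R$ be the event that it stops within $R$ rounds with a correct answer.

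**Theorem 1.** *Let $\mathcal G$ be the set of positive Gaussian instances in $\mathcal S(T)$ with $\mu_0=\frac12$. Suppose an algorithm has overhead $\rho$ on $\mathcal G$. Put $\lambda=\rho L^{20}$ and $M=\min\{T,K/D\}/L^5$, and let $R\ge1$ be an integer.*

*(a) If $\lambda^{s_R}\le M$, some $\nu\in\mathcal G$ has $\Pr_\nu(\mathrm{Succ}_R)\le7/L$.*

*(b) If $\lambda^{1+s_{R-1}}\le M$, then $\Pr_\nu(\mathrm{Succ}_R)\le7/L$ for some Gaussian instance in which one arm has mean $1$ and all others have means below $\mu_0=\frac12$.*

*(c) If $D\le K$ and $8\lambda^R\le T$, some $\nu\in\mathcal G$ has $\Pr_\nu(\mathrm{Succ}_R)\le0.7$.*

Parts (a) and (b) are the main results. Part (c) adapts a known argument and is included to complete Theorem 5.

**Corollary 2.** *Let $D\le\sqrt K$ and $K\to\infty$. Consider any $\delta$-PAC algorithm with overhead $\log^{O(1)}K$ on the positive instances of $\mathcal S(K)$, such as one meeting the PSEEB bound. On some instance of the form in Theorem 1(b), it uses $\Omega((\log K/\log\log K)^2)$ rounds with probability at least $0.8$.*

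For fixed $\delta$, this instance has $\mathcal C=\Theta(K)$, and one round of $O(\log K)$ pulls per arm finds and certifies its qualified arm. The delay is the price of being nearly optimal on other instances, where many arms qualify.

For the upper bound we propose *Batched Harmonic Elimination* (Algorithm 1), with two budget schedules.

**Theorem 3.** *For every $\lambda\ge e$, Algorithm 1 is Strong $\delta$-PAC under either schedule. Let $\nu\in\mathcal S(T)$, $x=\log_\lambda(\mathcal C(\nu)/D)$ and $\kappa=\max\{0,\lceil\log_\lambda(K/D)\rceil\}$. Then*

$$
\begin{aligned}
&\text{Schedule A:}&&\mathbb E_\nu\tau=O(\lambda L^8\,\mathcal C(\nu)),&&\mathbb E_\nu\mathcal R\le r^*(x)+2\le x^2+3x+3;\\
&\text{Schedule B:}&&\mathbb E_\nu\tau=O(\lambda^3L^8\,\mathcal C(\nu)),&&\mathbb E_\nu\mathcal R\le x+\kappa(\kappa+1)+4.
\end{aligned}
$$

Together, Theorems 1 and 3 give the exact exponent for every number of rounds.

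**Theorem 4.** *Fix $R\ge1$ and $\delta$, and let $T\to\infty$ with $T\le K\le T^{O(1)}$. Consider algorithms that use at most $R$ rounds and are correct with probability at least $1-\delta$ on $\mathcal S(T)$. Their optimal overhead on $\mathcal S(T)$ is $T^{1/s_R}$, up to a factor polynomial in $\log T$.*

They also give the joint dependence on $K,T,\delta$ and $\rho$.

**Theorem 5.** *There is an absolute constant $c_0$ with the following property. Let $D\le K$ and $\rho\ge L^{c_0}$, and put $t=\log_\rho T$ and $k=\log_\rho(K/D)$. Over $\delta$-PAC algorithms with overhead $\rho$ on $\mathcal S(T)$,*

$$
\inf_{\mathrm{alg}}\ \sup_{\nu\in\mathcal S(T)}\mathbb E_\nu\mathcal R=\Theta\big(1+t+\min\{t,k\}^2\big),
$$

*with absolute constants. If also $T\le K/D$, $t\to\infty$ and $\log\rho/\log L\to\infty$, this quantity lies between $(1-\delta-o(1))t^2$ and $(1+o(1))t^2$.*

The quadratic term vanishes when $\log(1/\delta)$ reaches $K$. It is a feature of the $\delta$-independent term $H(j)$.

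### 1.4 Literature Review on Other Related Works

Agarwal et al. (2017) study limited adaptivity with a known gap. Jin et al. (2024) show that three batches suffice for BAI as $\delta\to0$, and Jin et al. (2025) give instance-dependent batch bounds. Peng and Yang (2026) bound how quickly a batched learner can concentrate on a hidden cell in another model, and obtain iterated logarithms. Sequential search with an unknown fraction of good arms is studied by Jamieson et al. (2016), Li et al. (2017), and Katz-Samuels and Jamieson (2020).

## 2 Lower Bound of Round Complexity, for Positive Instances

We use two ideas of Tao et al. (2019). The first is an independent prior with a pyramid of gaps, which makes elimination slow. The second is a chain of hard-to-distinguish instances, which limits the growth of the budget; Tuynman and Degenne (2025) also use it. In BAI these ideas give two separate logarithmic bounds. Our contribution is to show that under (1) they multiply, and to compute their interaction exactly.

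*Sketch Proof of Theorem 1.* The full proof is in Appendix A. Here we ignore logarithms and take $\delta$ constant.

Draw $U_1,\dots,U_K$ uniformly from $(0,1)$ and set $\theta_a=-\sqrt{U_a}/2$. This is the *reference instance*. After $n$ pulls, a fraction of about $1/n$ of its arms still look as if they might qualify.

For a scale $N$, move the arms with $U_a\le1/N$ to $\theta_a=1/(2\sqrt N)$. The resulting instance has about $K/N$ qualified arms, so $\mathcal C\approx N$. Until the algorithm has ruled this instance out, it cannot afford a round larger than $\lambda N$.

Ruling it out takes about $N$ pulls of the moved arms. An arm that has survived $n$ pulls is one of them with probability about $n/N$. Hence a round of size $B$ multiplies their total pull count by at most about $1+B/N$. Rounds of sizes $B_1,\dots,B_r$ therefore rule out scale $N$ only if

$$
\prod_{i\le r}(1+B_i/N)\gtrsim N .
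$$

Substituting $B_i=\lambda^{1+s_{i-1}}$ and $N=\lambda^x$ gives $F_r(x)\ge x$, that is, $x\le s_r$. So the next round has size at most $\lambda^{1+s_r}$, which closes the induction.

In particular, only about $\lambda^{1+\sqrt R}$ arms are pulled in $R$ rounds. An excellent arm planted at a random position is not even seen until $\sqrt R\approx\log_\lambda K$. ∎

## 3 Algorithm Design for the Upper Bound of the Round Complexity

The algorithm builds on successive elimination (Even-Dar et al., 2002) and bracketing (Katz-Samuels and Jamieson, 2020). From Li and Cheung (2025, 2026) we take the single random ordering and the confirmation of a candidate on fresh samples. A harmonic allocation, similar to that of Audibert et al. (2010), serves all prefixes of the ordering at once.

Let $\hat\theta_{a,n}$ be the average of the first $n$ rewards of arm $a$ in the current attempt, minus $\mu_0$. Each arm is either *open* or *closed*, and a closed arm carries an estimate $\tilde\theta_a$. A *certificate* is one of the following:

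- a closed arm with $\tilde\theta_a>0$, whose answer is that arm;
- all $K$ arms, if all are closed with $\tilde\theta_a<0$, whose answer is None.

The *price* of a certificate is the sum of $\tilde\theta_a^{-2}$ over its arms.

**Algorithm 1 (Batched Harmonic Elimination).** For $\ell=L,2L,4L,\dots$, run the following *attempt* on fresh samples, until an answer is returned.

1. Give the arms independent uniform keys in $(0,1)$, order them by increasing key, and open them all.
2. In rounds $r=1,2,\dots$, do the following.
   - Take the *level* $b_r$ from the schedule and put $B_r=2000D\ell^5b_r$. If the schedule has ended, abandon the attempt.
   - For each $i$, pull the $i$-th open arm $\lfloor B_r/i\rfloor$ times.
   - Close each open arm that has an observed average with $n\le e^{2\ell}$ and $|\hat\theta_{a,n}|\ge2\ell/\sqrt n$. Let $\tilde\theta_a$ be the first such average.
   - If some certificate has price at most $3b_r$, choose one and go to Step 3.
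3. In one round, pull each arm of the certificate $\lceil32(D+3\ell)\tilde\theta_a^{-2}\rceil$ times. Let $\bar\theta_a$ be the average of these rewards minus $\mu_0$. If $\bar\theta_a/\tilde\theta_a\ge\frac14$ for all these arms, return the certificate's answer. Otherwise abandon the attempt.

**Schedule A** is fixed in advance: $b_r=\lambda^{1+s_{r-1}}$ for $1\le r\le r^*(\log_\lambda e^\ell)$. These are the largest budgets that the lower bound allows. The analysis reverses the inequalities of Section 2.

**Schedule B** is faster when $T$ is much larger than $K/D$. For $h=0,\dots,\kappa$, *bracket* $h$ consists of the arms with key at most $p_h=\min\{1,D\lambda^h/K\}$. A round is a *stall* if some bracket begins it with more than $D$ open arms and ends it with at most a $1/\lambda$ fraction of them. Start with $b_1=\lambda^2$. Keep the level after a stall, and multiply it by $\lambda$ after any other round. The schedule ends when the level exceeds $\lambda^3e^\ell$.

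Under Schedule B, each round either eliminates many arms or raises the budget. Jin et al. (2025) use a related dichotomy for BAI. Appendix B analyzes both schedules.

## 4 Conclusion

Attaining the complexity (1) takes a squared-logarithmic number of rounds, and $R$ rounds cost the exponent $1/s_R\sim1/\sqrt R$. We have not optimized the powers of $L$, so the results are asymptotic in nature. Theorem 5 leaves open overheads below $L^{c_0}$, where Theorem 1 still applies. It also leaves open $D>K$, where $H(j)$ no longer affects the order of (1).

## A Proof of Lower Bound

Given caps $B_1,\dots,B_R$, the *capped algorithm* follows the original one for at most $R$ rounds. It *aborts* instead of starting a round $i$ with more than $B_i$ pulls. Let $\mathcal H_r$ be its history after $r$ rounds, including the entire random seed. The history is frozen once it stops or aborts.

For $0\le r<R$, let $V_r$ be the event that it aborts at the start of round $r+1$, and let $V=\bigcup_rV_r$. The event $V_r$ is determined by $\mathcal H_r$, and it implies $\tau>B_{r+1}$ for the original algorithm.

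We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the chain rule: the divergence between the laws of a history under Gaussian means $\theta$ and $\theta'$ is $\frac12\sum_a(\theta_a-\theta_a')^2\,\mathbb E_\theta[\text{pulls of }a]$.

### A.1 Proof of Preparation

Assume $\lambda^{s_R}\le M$. By Lemma 13, this also follows from the hypothesis of part (b). Since $s_R\le\log_\lambda K\le L/2$, the same lemma gives $R\le L^2$. Define

$$
N_r=D\lambda^{s_r}\quad(0\le r\le R),\qquad B_{r+1}=\rho L^5N_r\quad(0\le r<R).
$$

Note that $2<N_r\le\min\{K,DT\}/L^5$.

Let $U=(U_a)$ be independent uniform variables on $(0,1)$, and let $Q_r=\{a:U_a\le1/N_r\}$. The reference instance has $\theta_a=-\sqrt{U_a}/2$. The instance $\nu_r$ agrees with it outside $Q_r$ and has $\theta_a=\frac12\lambda^{-s_r/2}$ on $Q_r$. All means lie in $[0,1]$. Let $\mathbb P$ and $\mathbb P_r$ be the joint laws of $U$ and the run on the reference instance and on $\nu_r$, respectively.

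Suppose an arm has been pulled $n$ times, and its rewards minus $\mu_0$ sum to $w$. Call it *typical* if $|w|\le4\sqrt{nL}$.

**Lemma 6.** *If arm $a$ is typical with $n$ pulls after round $i$, then for every $N\ge1$,*

$$
\mathbb P(U_a\le1/N\mid\mathcal H_i)\le62L(n+1)/N .
$$

*Proof.* The likelihood of the history factors over the arms, and the prior is a product. So the posterior density of $U_a$ is proportional to $g(u)=\exp(-w\sqrt u/2-nu/8)$.

Let $u_0=1/(L(n+1))$. If $1/N>u_0$, the claimed bound exceeds one. Otherwise, typicality gives $e^{-17/8}\le g\le e^2$ on $(0,u_0)$. The posterior probability is then at most

$$
\frac{\int_0^{1/N}g}{\int_0^{u_0}g}\le\frac{e^{33/8}}{Nu_0}\le\frac{62L(n+1)}N.\qquad∎
$$

The next lemma shows that the algorithm cannot concentrate its pulls on $Q_r$ within $r$ rounds.

**Lemma 7.** *Fix $0\le r\le R$ and put $y=2L^{-6}\lambda^{s_r}$. With $\mathbb P$-probability at least $1-2L^{-3}$, the capped algorithm pulls the arms of $Q_r$ at most $y$ times in total during the first $r$ rounds, and all of them are typical after round $r$.*

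*Proof.* For $1\le i\le r$, define

$$
z_i=\frac{L^7B_i}{N_r}=L^{-8}\lambda^{1+s_{i-1}-s_r},\qquad y_i=\prod_{h\le i}(1+z_h)-1,
$$

and put $y_0=0$. Expanding the product, and using (2) and $r\le L^2$, gives

$$
y_r\le\big((1+L^{-8})^r-1\big)\lambda^{F_r(s_r)}\le y\le N_r .
$$

Let $\mathcal E$ be the event that, for every arm and every $n\le K$, the first $n$ noise terms have a sum of absolute value at most $3\sqrt{nL}$. Then $\mathbb P(\mathcal E^c)\le2K^2e^{-9L/2}\le L^{-3}$. On $\mathcal E$, an arm of $Q_r$ with $n\le N_r$ pulls is typical, because $n|\theta_a|\le\sqrt n/2$.

Let $Z_i$ count the pulls in round $i$ of those arms of $Q_r$ that, after round $i-1$, are typical and have at most $y_{i-1}$ pulls. The allocation in round $i$ is determined by $\mathcal H_{i-1}$ and has size at most $B_i$. Lemma 6 therefore gives

$$
\mathbb EZ_i\le62L(1+y_{i-1})B_i/N_r=62L^{-6}z_i(1+y_{i-1}).
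$$

By Markov's inequality and a union bound, $Z_i\le z_i(1+y_{i-1})$ holds for all $i\le r$, except with probability $62rL^{-6}\le L^{-3}$.

Suppose these inequalities and $\mathcal E$ hold. If $Q_r$ has at most $y_{i-1}$ pulls after round $i-1$, then $Z_i$ counts all its pulls in round $i$. It then has at most $y_{i-1}+z_i(1+y_{i-1})=y_i$ pulls after round $i$. Induction proves the bound on the pulls, and typicality follows from $\mathcal E$. ∎

**Lemma 8.** *Every event $A$ determined by $(U,\mathcal H_r)$ satisfies $|\mathbb P(A)-\mathbb P_r(A)|\le3L^{-3}$.*

*Proof.* Given $U$, run the first $r$ rounds, but interrupt the run before any round that would bring the pull count of $Q_r$ above $y$. The two instances differ only on $Q_r$, and there by at most $\lambda^{-s_r/2}$. The divergence between the two laws of $U$ and the interrupted history is thus at most $y\lambda^{-s_r}/2=L^{-6}$. Their total variation distance is at most $L^{-3}$.

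Let $I$ be the event of an interruption. It follows that $\mathbb P(A\setminus I)\le\mathbb P_r(A\setminus I)+L^{-3}$. Lemma 7 gives $\mathbb P(I)\le2L^{-3}$, so $\mathbb P(A)\le\mathbb P_r(A)+3L^{-3}$. Applying this to the complement of $A$ gives the other direction. ∎

**Lemma 9.** *For $0\le r\le R$, we have $\Pr(\nu_r\notin\mathcal G)\le2L^{-3}$. Moreover, $\mathbb P(V)\le6/L$.*

*Proof.* Write $N=N_r$ and $m=|Q_r|$. Then $\Pr(m=0)\le e^{-K/N}\le L^{-3}$. If $m\ge1$, taking $j=m$ in (1) gives

$$
\mathcal C(\nu_r)\le8N+\frac4m\sum_{a\notin Q_r}\frac1{U_a}.
$$

Given $U_a>1/N$, the count $m$ is $\mathrm{Bin}(K-1,1/N)$, independently of $U_a$. Under this law,

$$
\mathbb E[\mathbf 1_{m\ge1}/m]\le2\,\mathbb E[1/(m+1)]\le2N/K.
$$

Also $\mathbb E[\mathbf 1_{U_a>1/N}/U_a]=\log N$. Hence

$$
\mathbb E[\mathcal C(\nu_r)\mathbf 1_{m\ge1}]\le8N+8N\log N\le16LN. \tag{3}
$$

Since $DT\ge L^5N$, Markov's inequality gives $\Pr(m\ge1,\ \mathcal C(\nu_r)>DT)\le16L^{-4}\le L^{-3}$. This proves the first claim.

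For $r<R$, the overhead assumption and (3) give

$$
\mathbb P_r(V_r)\le2L^{-3}+\frac{16\rho LN_r}{B_{r+1}}\le3L^{-3}.
$$

Lemma 8 then gives $\mathbb P(V_r)\le6L^{-3}$. Summing over the at most $L^2$ values of $r$ proves the second claim. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $A$ be the event that the capped algorithm outputs an arm of $Q_R$. Its output is determined by $\mathcal H_R$. Outside the exceptional event of Lemma 7 with $r=R$, such an output is typical and has at most $y$ pulls. Lemma 6 gives

$$
\mathbb P(A)\le2L^{-3}+62L(y+1)/N_R\le3L^{-3},
$$

where we used $y\le2L^{-6}N_R$ and $N_R\ge\lambda^{1/2}\ge L^{10}$.

On a positive instance $\nu_R$, the event $\mathrm{Succ}_R$ implies $A\cup V$. Lemmas 8 and 9 give $\mathbb P_R(A\cup V)\le6/L+6L^{-3}$. Conditional on $\nu_R\in\mathcal G$, the average success probability is therefore at most

$$
\frac{6/L+6L^{-3}}{1-2L^{-3}}\le\frac7L.
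$$

Some realization of $\nu_R$ in $\mathcal G$ satisfies this bound.

**Part (b).** Choose $J\in[K]$ uniformly and independently, and change arm $J$ of the reference instance to have mean $1$. Couple the two capped runs so that they agree until $J$ is pulled. Success on the changed instance requires that the reference run aborts, pulls $J$, or outputs $J$.

The reference run is independent of $J$, and its number of pulls is at most

$$
RB_R\le L^{-13}D\lambda^{1+s_{R-1}}\le KL^{-18}.
$$

Since $K\ge L^5$, the average success probability is at most $6/L+L^{-18}+1/K\le7/L$. Some realization of $(U,J)$ satisfies this bound.

**Part (c).** We use a different reference instance, with $\theta_a=-\frac12\lambda^{-R/2}$ for every arm. Let $Q$ be a uniformly random set of $m=\lceil K/D\rceil$ arms. Since $2<D\le K$, we have $m\le2K/D$ and $m\le2K/3$.

For $0\le r\le R$, let $\nu_r$ change $\theta_a$ to $\frac12\lambda^{-r/2}$ on $Q$. Then $\mathcal C(\nu_r)\le4\lambda^r(D+K/m)\le8D\lambda^r$, so $\nu_r\in\mathcal G$. Take the caps $B_{r+1}=8\rho L^3D\lambda^r$.

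Under the reference instance, the run is independent of $Q$. The divergence from the reference law of $(Q,\mathcal H_r)$ to its law under $\nu_r$ is thus at most

$$
\frac{\lambda^{-r}}2\cdot\frac mK\sum_{i\le r}B_i\le\frac{16\rho L^3}{\lambda}=16L^{-17}.
$$

So the total variation distance is at most $L^{-3}$.

By Markov's inequality, $V_r$ has probability at most $L^{-3}$ under $\nu_r$. As $R\le L$, the event $V$ has reference probability at most $2L^{-2}$. The reference run outputs an arm of $Q$ with probability at most $2/3$. The success probability on $\nu_R$, averaged over $Q$, is therefore at most $2/3+2L^{-2}+L^{-3}\le0.7$. ∎

### A.3 Proof of Corollary 2

Take $T=K$. Then $\lambda=\log^{O(1)}K$ and $M\ge\sqrt K/L^5$. Since $s_{R-1}\le\sqrt R$, Theorem 1(b) applies with $R=\lfloor(\log_\lambda M-1)^2\rfloor$. On its instance, $\Pr(\mathcal R>R)\ge1-\delta-7/L\ge0.8$. ∎

## B Proof of Upper Bound

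### B.1 Properties of One Attempt

Write $\mathcal C=\mathcal C(\nu)=D\lambda^x$, and note that $x>0$. In this subsection, fix an attempt with $\lambda^x\le e^\ell$. We define *targets* and *weights* as follows.

- For a positive instance, let $j$ attain the minimum in (1). The only target is the arm of $[j]$ with the smallest key. Put $w_a=\min\{\theta_j^{-2},\theta_a^{-2}\}$.
- For a negative instance, every arm is a target. Put $w_a=\theta_a^{-2}$.

In both cases $1\le w_a\le\lambda^x$, and the sum of $\theta_a^{-2}$ over the targets is at most $\lambda^x$. The weight of a set of arms is the sum of their weights.

Let $\mathcal E$ be the event that $|\hat\theta_{a,n}-\theta_a|\le\ell/\sqrt n$ for all $a$ and all $n\le e^{2\ell}$, in the reward sequences used by Step 2. Then $\Pr(\mathcal E^c)\le2Ke^{2\ell-\ell^2/2}\le e^{-2\ell}$. On $\mathcal E$, each closed arm satisfies

$$
\tfrac12\le\theta_a/\tilde\theta_a\le\tfrac32. \tag{4}
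$$

Thus every certificate is correct. Once all targets are closed, they form a certificate of price at most $\frac94\lambda^x$.

**Lemma 10.** *On $\mathcal E$, suppose that between two rounds a set $A$ of open arms contains a target, and each arm of $A$ has at least $n$ pulls. Then $n+1\le10\ell^2w_a$ for all $a\in A$. In particular, $|A|(n+1)\le10\ell^2\sum_{a\in A}w_a$.*

*Proof.* Suppose $w_a=\theta_a^{-2}$. Then $n_a=\lceil9\ell^2w_a\rceil\le10\ell^2w_a\le e^{2\ell}$, and $\mathcal E$ gives $|\hat\theta_{a,n_a}|\ge2\ell/\sqrt{n_a}$. Since $a$ is open, $n+1\le n_a$. This case includes the target. Every remaining arm has weight $\theta_j^{-2}$, which is at least the weight of the target. ∎

**Lemma 11.** *With probability at least $1-3e^{-2\ell}$, the event $\mathcal E$ holds and Step 2 selects a certificate:*

- *within $r^*(x)$ rounds, at a level at most $\lambda^{1+x}$, under Schedule A;*
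- *within $x+\kappa(\kappa+1)+2$ rounds, at a level at most $\lambda^{3+x}$, under Schedule B.*

*Proof.* **A light prefix.** We first show that, with probability at least $1-2e^{-2\ell}$, all targets lie in:

- a prefix of weight at most $16\ell\mathcal C$, for Schedule A;
- a bracket of weight at most $16\ell\lambda\mathcal C$, for Schedule B.

For a negative instance, take all the arms. They form bracket $\kappa$ and have weight $\mathcal C/D$.

For a positive instance, $\max\{\Delta_{j,a},\Delta_{a,0}\}\le2\max\{\theta_j,|\theta_a|\}$, so $\sum_aw_a\le4jH(j)$. Let $p^*=\min\{1,2\ell/j\}$. For a fixed $p\in[p^*,1]$, consider the arms with key at most $p$. They miss $[j]$ with probability $(1-p)^j\le e^{-2\ell}$.

Let $W$ be their weight. Since $\theta_j^2w_a\le1$ and $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{\theta_j^2W}\le\exp(2p\theta_j^2\sum_aw_a)$. Hence, except with probability $e^{-2\ell}$,

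$$
W\le2p\sum_aw_a+2\ell\theta_j^{-2}.
$$

Taking $p=p^*$ gives $W\le16\ell\mathcal C$. For Schedule B, take the least $h$ with $p_h\ge p^*$. If $h\ge1$, then $p_h\le2\lambda\ell/j$. If $h=0$, then $p_h\sum_aw_a\le D\theta_j^{-2}\le\mathcal C$. In both cases $W\le16\ell\lambda\mathcal C$.

From now on, assume that this prefix or bracket exists and that $\mathcal E$ holds.

**Schedule A.** Let $R=r^*(x)$. The schedule has at least $R$ rounds, and $s_{R-1}<x\le s_R<1+s_{R-1}$. Suppose Step 2 reaches round $R$ and some target is still open after it. Let $n_r$ be this target's pull count after round $r$, and let $i_r$ be its rank among the open arms in round $r$.

Each open arm ahead of it has received at least as many pulls in every round. Lemma 10 gives $i_r(n_{r-1}+1)\le160\ell^3D\lambda^x$. Therefore

$$
n_r+1\ge B_r/i_r\ge12\ell^2\lambda^{1+s_{r-1}-x}(n_{r-1}+1).
$$

Use this inequality in the rounds where the exponent is positive, which include round $R$. Use $n_r\ge n_{r-1}$ in the others. Since $F_R(x)\ge F_R(s_R)=s_R\ge x$, we obtain

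$$
n_R+1\ge12\ell^2\lambda^{F_R(x)}\ge12\ell^2\lambda^x.
$$

This contradicts Lemma 10 applied to the target alone. So, unless Step 2 ends earlier, all targets are closed after round $R$. Their price is at most $\frac94\lambda^x\le3b_R$, and $b_R\le\lambda^{1+x}$.

**Schedule B.** Let $b^*=\lambda^{2+\lceil x\rceil}$, so that $b^*\le\lambda^{3+x}\le\lambda^3e^\ell$. Consider a round at level $b^*$, with budget $B$, after which no certificate is selected. Some target is then still open.

Let $u$ and $u'$ be the numbers of open arms in the light bracket before and after this round. The bracket is a prefix, so each of the $u$ arms receives at least $\lfloor B/u\rfloor$ pulls. Apply Lemma 10 first to the open target and then to all $u'$ open arms:

$$
B/u\le10\ell^2\lambda^x,\qquad u'B/u\le160\ell^3D\lambda^{1+x}.
$$

As $B\ge2000D\ell^5\lambda^{2+x}$, these inequalities give $u>D$ and $u'\le u/\lambda$. The round is thus a stall, and the level never exceeds $b^*$.

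Each of the $\kappa+1$ brackets causes at most $\kappa$ stalls, since $K\lambda^{-\kappa}\le D$. There are at most $\lceil x\rceil$ rounds that raise the level, and one final round. The total is at most $x+\kappa(\kappa+1)+2$. ∎

### B.2 Proof of Theorem 3

**Confirmation.** Condition on the history before Step 3. For a given arm and direction, $\bar\theta_a$ deviates from $\theta_a$ by at least $|\tilde\theta_a|/4$ with probability at most $\delta e^{-3\ell}$.

A wrong certificate contains an arm with $\theta_a/\tilde\theta_a\le0$, so it is accepted with probability at most $\delta e^{-3\ell}$. Summing over all attempts bounds the error probability by $\delta$.

A certificate satisfying (4) is rejected with probability at most $K\delta e^{-3\ell}\le e^{-2\ell}$. Hence an attempt with $e^\ell\ge\lambda^x$ meets the bounds of Lemma 11 and returns an answer with probability at least $1-4e^{-2\ell}$. The algorithm therefore stops almost surely and is $\delta$-PAC.

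**Pulls.** Put $c=1$ for Schedule A and $c=3$ for Schedule B. On every run, the levels of an attempt are at most $\lambda^ce^\ell$. Step 2 has at most $\ell^2+3\ell+1$ rounds under A, by Lemma 13. It has at most $\kappa(\kappa+1)+\ell+2$ rounds under B, where $\kappa\le\ell$. So each attempt has at most $2\ell^2$ rounds.

Let $b$ be the last level used. Each round of Step 2 makes at most $(1+\log K)B_r\le2000D\ell^6b$ pulls. Step 3 makes at most $96(D+3\ell)b$ pulls, plus one for each arm of the certificate. Each such arm was already pulled in Step 2. The attempt thus makes $O(\ell^8Db)$ pulls.

Its expected cost is therefore $O(\lambda^c\ell^8\mathcal C)$. If $e^\ell<\lambda^x$, this follows from $b\le\lambda^ce^\ell$. Otherwise, Lemma 11 gives $\mathbb Eb\le\lambda^{c+x}+3e^{-\ell}\lambda^c$.

Let $\ell^*$ be the first parameter with $e^{\ell^*}\ge\lambda^x$. Then $\ell^*\le\max\{L,2\log(\mathcal C/D)\}$. An attempt with $\ell>\ell^*$ is reached with probability at most $4e^{-\ell}$, because the attempt with parameter $\ell/2$ must fail. Summing over attempts gives

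$$
\mathbb E\tau=O\big(\lambda^c(\ell^*)^8\,\mathcal C\big).
$$

On $\mathcal S(T)$ we have $\ell^*=L$, as required. If $|\max_a\theta_a|\ge\Delta$, then $\mathcal C\le(D+4)K/\Delta^2$. This proves the Strong $\delta$-PAC property.

**Rounds.** Let $\nu\in\mathcal S(T)$. Except with probability $4e^{-2L}$, the algorithm uses only the rounds counted in Lemma 11 and one confirmation round. The exceptional event contributes at most

$$
8L^2e^{-2L}+\sum_{\ell=2L,4L,\dots}8\ell^2e^{-\ell}\le1
$$

to $\mathbb E\mathcal R$. Lemma 13 supplies the bound on $r^*(x)$. ∎

**Remark 12.** Replace the minimum in (1) by its $j=1$ term, and keep only the bracket $[K]$ in Schedule B. On a positive instance, this bracket contains the target and has weight at most $4H(1)$. There are now at most $\kappa$ stalls. The same proof gives overhead $O(\lambda^3L^8)$ against this benchmark, in at most $x+\kappa+4$ expected rounds, where $x$ is defined from the new benchmark. The quadratic term is therefore caused by the minimum over $j$.

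### B.3 Proof of Theorems 4 and 5

*Proof of Theorem 4.* Since $1-\delta>7/L$, Theorem 1(a) forces

$$
(\rho L^{20})^{s_R}>M\ge T/(DL^5).
$$

Here $D$ is fixed and $L=O(\log T)$, which gives the lower bound.

For the upper bound, take $\lambda=T^{1/s_R}$ and $\ell=L$. Run Steps 1 and 2 under Schedule A for at most $R$ rounds. Return the selected certificate's answer without confirmation, or None if no certificate is selected.

Every $\nu\in\mathcal S(T)$ has $r^*(x)\le R$. By Lemma 11, the error probability is at most $3e^{-2L}$, which is below $\delta$ for large $T$. By Appendix B.2, the expected cost is $O(\lambda L^8\mathcal C)$. ∎

*Proof of Theorem 5.* For the upper bound, take $\lambda=\rho^{1/6}$ in Theorem 3. If $c_0\ge20$ is large enough, both schedules have overhead at most $\rho$. Schedule A uses $O(1+t+t^2)$ expected rounds, and Schedule B uses $O(1+t+k^2)$. Use A if $t\le k$, and B otherwise.

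For the lower bound, let $z=\min\{t,k\}$. In Theorem 1 we have $\lambda\le\rho^2$ and $M\ge\rho^{z-1}$. We combine three bounds.

- If $z\ge3$, part (a) applies with $R=\lfloor(z-1)^2/4\rfloor$. It gives $\mathbb E\mathcal R\ge(1-\delta-7/L)R\ge0.8R$ on some instance in $\mathcal S(T)$.
- If $t\ge3$, part (c) applies with $R=\lfloor(t-1)/2\rfloor$. It gives $\mathbb E\mathcal R\ge0.2R$ on some instance in $\mathcal S(T)$.
- With $\mu_0=\frac12$, a $\delta$-PAC algorithm answers without sampling with probability at most $2\delta$. So $\mathbb E\mathcal R\ge0.8$ on the instance with all means equal to $1$, which lies in $\mathcal S(8)$.

Together these give $\Omega(1+t+z^2)$.

For the last assertion, the hypotheses imply $L\to\infty$ and $L=\rho^{o(1)}$. Theorem 1(a) applies with $R=\lfloor(\log_\lambda M)^2\rfloor=(1-o(1))t^2$, and gives $\mathbb E\mathcal R\ge(1-\delta-7/L)R$. Conversely, take Schedule A with $\lambda=\rho/(CL^8)$ for a large absolute constant $C$. It has overhead at most $\rho$ and uses at most $(1+o(1))t^2$ expected rounds. ∎

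## C Technical Lemma

**Lemma 13.** *The sequence (2) is well defined, and for every $r\ge0$,*

$$
s_r<s_{r+1}\le s_r+\tfrac12,\qquad s_r^2\le r\le s_r^2+3s_r.
$$

*Consequently, $r^*(x)\le x^2+3x+1$ for $x>0$.*

*Proof.* Put $F_0=0$. Each $F_r$ is nonnegative, continuous, convex and nonincreasing, so it has a unique fixed point. We have $F_{r+1}(s_r)=s_r+1$ and $F_{r+1}(s_r+\frac12)\le s_r+\frac12$. This proves the first pair of inequalities.

Let $\Phi_r=\int_0^\infty\min\{x,F_r(x)\}\,dx$. When $r$ increases by one, the integrand is unchanged for $x\le s_r$. For $x\ge s_r$, it increases by an amount between $0$ and $(1+s_r-x)_+$. The upper value is attained for $x\ge s_{r+1}$. Hence

$$
\tfrac12-(s_{r+1}-s_r)\le\tfrac12(1+s_r-s_{r+1})^2\le\Phi_{r+1}-\Phi_r\le\tfrac12 .
$$

Summing gives $r/2-s_r\le\Phi_r\le r/2$.

On the other hand, the convex function $F_r$ equals $s_r$ at $s_r$ and vanishes from $s_r+1$ onward. Therefore

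$$
s_r^2/2\le\Phi_r\le s_r^2/2+s_r/2.
$$

Comparing the two estimates proves the second pair of inequalities. Finally, apply it with $r=r^*(x)-1$, for which $s_r<x$. ∎
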